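# Near-stagnation of block GMRES and the worst-case value of random replacement vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the block Arnoldi process produces dependent vectors, the block size can be maintained by replacing them with random ones. We determine how much this is guaranteed to help block GMRES in exact arithmetic. Let the matrix have order $n$ and condition number at most $\kappa$, let the block size be $L$, and let the first breakdown occur at iteration $s$ with $p<L$ dependent vectors. If $L(s+k)=o(n)$, then in the worst case the next $k$ iterations with Gaussian replacement vectors remove an expected fraction
$$(1+o(1))\,\frac pn\sum_{j=1}^k\kappa^{-2j}$$
of the squared residual norm. No replacement rule that uses only the Arnoldi data has an asymptotically better guarantee. For fixed $L$, $s$ and $\kappa>1$, and $n$ a multiple of $L$, we construct real normal matrices for which the expected fraction is still $O(\log n/n)$ one iteration before termination. This is impossible when $\kappa=1+O(1/n)$. We also describe the behavior of block FOM and of the principal angles on these examples.

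**Key words.** Block Krylov subspace methods, GMRES, FOM, stagnation, breakdown, random vectors, lower bounds

**AMS subject classifications.** 65F10, 60B20, 68W20

## 1. Introduction

Block GMRES and block FOM approximate the solution of
$$AX=B,\qquad A\in\mathbb F^{n\times n},\quad B\in\mathbb F^{n\times L},\quad \mathbb F\in\{\mathbb R,\mathbb C\},\tag{1.1}$$
using a basis built by the block Arnoldi process. This process can produce dependent vectors before (1.1) is solved. They can be discarded, or they can be replaced by random vectors [1, 5].

Soodhalter [13] characterized the stagnation of block GMRES in terms of block FOM and certain principal angles, and his analysis admits random replacement. In one of his experiments [13, Section 4.2], a random vector enters a stagnating iteration, and the residual then stays nearly constant until termination. His analysis does not predict this plateau. Since the random vectors enlarge the search space at every later iteration, one may ask whether the theory can be strengthened to guarantee substantial progress.

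In this paper we find the best possible guarantee of this kind in terms of the order and the condition number. Suppose that $\operatorname{cond}(A)\le\kappa$ and that $p<L$ vectors are replaced at the first breakdown, at iteration $s$. If $L(s+k)=o(n)$, the worst-case expected fraction of the squared residual removed by the next $k$ iterations is asymptotic to
$$\frac pn\left(\kappa^{-2}+\kappa^{-4}+\dots+\kappa^{-2k}\right).\tag{1.2}$$
Gaussian vectors asymptotically achieve at least (1.2) on every problem. Every rule that chooses the new vectors from the Arnoldi data is asymptotically held to (1.2) by some normal matrix.

For $\kappa=1$, as in the experiment of [13], the quantity (1.2) grows linearly in $k$. For fixed $\kappa>1$ it saturates, so that all $k$ iterations together are worth only a constant multiple of the first. We show that this saturation can persist, up to a logarithmic factor for fixed $L$ and $s$, until only $L$ dimensions remain outside the search space.

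Section 2 describes the methods and earlier work. In Section 3 we prove the guarantee, construct the matching examples, and derive consequences for block FOM. Section 4 evaluates the bounds on specific problems, and Section 5 records what remains open.

Throughout, arithmetic is exact, $A$ is nonsingular, $B$ has rank $L$, and the initial approximation is zero. We write $\mathcal R(\cdot)$ for the range, $P_{\mathcal X}$ for the orthogonal projector onto $\mathcal X$, $\|\cdot\|$ for the 2-norm, and $\preceq$ for the Loewner order. When $\mathbb F=\mathbb R$, a unitary matrix over $\mathbb F$ is an orthogonal matrix. A *Gaussian* matrix has independent normal entries of mean zero and variance one, circularly symmetric if $\mathbb F=\mathbb C$.

## 2. Background

### 2.1. Block Krylov subspaces with replacement

Let $\mathbb K_j(A,B)=\mathcal R([B,AB,\dots,A^{j-1}B])$. The block Arnoldi process builds orthonormal blocks $V_1,V_2,\ldots\in\mathbb F^{n\times L}$ and search spaces $\mathcal S_j=\mathcal R([V_1,\dots,V_j])$, starting from $\mathcal S_1=\mathcal R(B)$. We use these spaces only for $jL\le n$.

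Iteration $j$ forms $AV_j$. If
$$\dim(\mathcal S_j+A\mathcal S_j)=(j+1)L-p\quad\text{with }p>0,$$
there is a *breakdown with $p$ dependent vectors*, and $p$ new vectors are added to form $\mathcal S_{j+1}$. In *Gaussian replacement* one draws a Gaussian $Z\in\mathbb F^{n\times p}$ and orthonormalizes it against $\mathcal S_j+A\mathcal S_j$.

In all cases $\mathcal S_j+A\mathcal S_j\subseteq\mathcal S_{j+1}$ and $\dim\mathcal S_j=jL$. Hence, if the first breakdown occurs at iteration $s$ and the columns of $Z$ are added, then
$$\mathcal S_{s+i}\supseteq\mathbb K_{s+i}(A,B)+\mathbb K_i(A,Z)\qquad(i\ge1),\tag{2.1}$$
however later breakdowns are treated. Equality holds whenever the right-hand side has dimension $(s+i)L$.

We denote the block GMRES residuals with and without replacement by
$$F_j=(I-P_{A\mathcal S_j})B\qquad\text{and}\qquad \widehat F_j=(I-P_{A\mathbb K_j(A,B)})B.$$
We call the second method *deflated*. Clearly $F_j=\widehat F_j$ for $j\le s$, and $F_j^*F_j\preceq\widehat F_j^*\widehat F_j$ for all $j$. Following [13], a method *totally stagnates* when its whole block iterate is unchanged.

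The block FOM iterate has its columns in $\mathcal S_j$ and a residual $F_j^{(F)}$ orthogonal to $\mathcal S_j$. It is defined when the compression of $A$ to $\mathcal S_j$ is nonsingular.

### 2.2. Stagnation and random vectors in earlier work

Brown [2] related the stagnation of GMRES to the nonexistence of FOM iterates and considered the cyclic shift as an example. The associated relation between peaks and plateaus is studied in [6].

Any nonincreasing GMRES curve can be generated by a unitary matrix [9], or by a matrix with prescribed nonzero eigenvalues [8]. Kubínová and Soodhalter [12] developed the block version of this theory under the assumption that no breakdown occurs, and [14] treats restarts. These constructions fit the matrix to a known starting block. In our setting the matrix is fixed before the new vectors are drawn.

Random vectors can be very effective for particular classes of matrices. Chen, Huber, Lin and Zaid [3] prove that, for positive definite systems, they provide implicit preconditioning in block CG. They have also been used for matrix functions [11].

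In the opposite direction, Dereziński, Epperly and Meyer [7, Theorem 1.2] consider all randomized algorithms that use only products with $A$. For large $n$, such an algorithm needs $\lceil n/2\rceil$ products to halve the residual with probability $2/3$, and $n$ products to reach the relative residual $0.2/\sqrt n$. Their hard instance is orthogonal.

Our results concern a narrower class of algorithms and give a stronger conclusion for it: after $n-L$ products, the relative residual can still be $1-o(1)$. We will see that no orthogonal matrix has this effect under Gaussian replacement at a fixed iteration, and that the conclusion fails for general algorithms.

## 3. Main Results

Fix integers $1\le p<L$ and $s,k\ge1$ with $(s+k)L\le n$, and a number $\kappa\ge1$. Put
$$\ell=L-p,\qquad \mu=\sum_{j=1}^k\kappa^{-2j},\qquad \gamma=\frac{p\mu}{n+(p+1)k}.\tag{3.1}$$

**Definition 3.1.** Let $\mathcal P$ be the set of problems (1.1) with $\operatorname{cond}(A)\le\kappa$ whose first breakdown occurs at iteration $s$ with $p$ dependent vectors.

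A *replacement rule* chooses the new orthonormal vectors as a measurable function of $B$, of the blocks $V_i$ and $AV_i$ computed so far, and of independent random numbers. It may depend on the parameters above, but it has no other access to $A$.

The *gain* of a run and the *best guaranteed gain* are
$$g=1-\frac{\|F_{s+k}\|_F^2}{\|F_s\|_F^2}\qquad\text{and}\qquad \Gamma=\sup_{\text{rules}}\ \inf_{(A,B)\in\mathcal P}\mathbb E\,g .$$

The gain is well defined. Indeed, $F_s=0$ would give $\mathbb K_{s+1}(A,B)=A\mathbb K_s(A,B)$ and hence $p=L$.

### 3.1. The progress guaranteed by Gaussian vectors

We look for a vector in $A\mathbb K_k(A,Z)$ that is correlated with a given residual $f$. The first lemma is a second-moment calculation of the kind used in stochastic trace estimation [10].

**Lemma 3.2.** *Let $C\in\mathbb F^{n\times n}$ and $Y=[y_1,\dots,y_k]\in\mathbb F^{n\times k}$ satisfy $\|C\|\le1$ and $\|Y\|\le1$. Let $f\in\mathbb F^n$ and $t_1,\dots,t_k>0$. For Gaussian $Z\in\mathbb F^{n\times p}$,*
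$$\mathbb E\,\|P_{C\mathbb K_k(C,Z)}f\|^2\ \ge\ \frac{p}{n+(p+1)k}\cdot\frac{\bigl|\sum_jt_jf^*C^jy_j\bigr|^2}{\sum_jt_j^2}.$$

*Proof.* The vector $w=\sum_jt_jC^jZZ^*y_j$ lies in $C\mathbb K_k(C,Z)$. It is the sum of $p$ independent copies of $w_1=\sum_jt_jC^jzz^*y_j$, where $z$ is a Gaussian vector. The mean $v=\mathbb Ew_1=\sum_jt_jC^jy_j$ satisfies $\|v\|\le\sum_jt_j$.

The Gaussian fourth-moment formula reads
$$\mathbb E\,(z^*Mz)(z^*M'z)=\operatorname{tr}M\operatorname{tr}M'+\operatorname{tr}(MM')+\beta\operatorname{tr}(MM'^T),$$
with $\beta=1$ for $\mathbb F=\mathbb R$ and $\beta=0$ for $\mathbb F=\mathbb C$. Taking $M=(C^i)^*C^j$ and $M'=y_jy_i^*$ gives
$$\mathbb E\|w_1\|^2=\sum_{i,j}t_it_j\operatorname{tr}\bigl((C^i)^*C^j\bigr)\,y_i^*y_j+\|v\|^2+\beta\sum_{i,j}t_it_j(C^iy_j)^TC^jy_i .$$
The first sum equals
$$\sum_{\nu=1}^n\bigl\|[t_1Ce_\nu,\dots,t_kC^ke_\nu]\,Y^T\bigr\|_F^2\le n\sum_jt_j^2 .$$
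Each of the other two terms is at most $(\sum_jt_j)^2\le k\sum_jt_j^2$. Therefore
$$\mathbb E\|w\|^2=p\,\mathbb E\|w_1\|^2+p(p-1)\|v\|^2\le p\bigl(n+(p+1)k\bigr)\sum_jt_j^2 .$$

Let $P$ be the projector in the statement. Since $f^*w=(Pf)^*w$, the Cauchy–Schwarz inequality gives
$$p^2|f^*v|^2=|\mathbb Ef^*w|^2\le\mathbb E\|Pf\|^2\;\mathbb E\|w\|^2 ,$$
which proves the claim. ∎

To use this lemma, we need $y_j$ to be correlated with $(C^*)^jf$ while $\|Y\|\le1$. The next lemma shows that such vectors exist whenever single-vector GMRES nearly stagnates on $f$.

**Lemma 3.3.** *Let the singular values of $C$ lie in $[1/\kappa,1]$, and let $\|f\|=1$. Suppose that $\rho=\|P_{C\mathbb K_k(C,f)}f\|<1$, and put $\tau=\rho/\sqrt{1-\rho^2}$. For every $\lambda>0$ there is $Y\in\mathbb F^{n\times k}$ with $\|Y\|\le1$ and*
$$\operatorname{Re}f^*C^jy_j\ge\kappa^{-j}\Bigl(1-\frac{\tau^2}{2\lambda}\Bigr)-\sqrt\lambda,\qquad j=1,\dots,k.$$

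*Proof.* Let $\psi$ be a polynomial over $\mathbb F$ of degree at most $k$ with $\psi(0)=0$. Write $\psi(C)f=\alpha f+v$ with $v\perp f$. The definition of $\rho$ gives $|\alpha|^2\le\rho^2(|\alpha|^2+\|v\|^2)$, that is, $|\alpha|\le\tau\|v\|$. We also have
$$\|f-\psi(C)^*f\|\ge|1-\alpha|\qquad\text{and}\qquad\|f-\psi(C)f\|\ge\|v\|.$$
Since $1\le|1-\alpha|+\tau\|v\|$, the Cauchy–Schwarz inequality yields
$$\|f-\psi(C)^*f\|^2+\lambda\|f-\psi(C)f\|^2\ge(1+\tau^2/\lambda)^{-1}.\tag{3.2}$$

With a bar denoting entrywise conjugation, set
$$u_j=\begin{bmatrix}(C^*)^jf\\ \sqrt\lambda\,\overline{C^jf}\end{bmatrix},\qquad d_j=\operatorname{dist}\bigl(u_j,\operatorname{span}\{u_{j+1},\dots,u_k\}\bigr).$$
For $\psi(z)=\sum_{i=1}^{k-j}c_iz^i$,
$$u_j-\sum_{i=1}^{k-j}\bar c_iu_{j+i}=\begin{bmatrix}(C^*)^j\bigl(f-\psi(C)^*f\bigr)\\ \sqrt\lambda\;\overline{C^j\bigl(f-\psi(C)f\bigr)}\end{bmatrix}.$$
The smallest singular value of $C^j$ is at least $\kappa^{-j}$. Hence (3.2) gives
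$$d_j\ge\kappa^{-j}(1+\tau^2/\lambda)^{-1/2}>0 .$$

Apply the Gram–Schmidt process to $u_k,u_{k-1},\dots,u_1$, in this order. Let $y_j$ and $y_j'$ be the upper and lower halves of the unit vector obtained from $u_j$. Then $Y$ is a submatrix of a matrix with orthonormal columns, so $\|Y\|\le1$. Moreover,
$$d_j=f^*C^jy_j+\sqrt\lambda\,(C^jf)^Ty_j' ,$$
and the last term has modulus at most $\sqrt\lambda$. The inequality $(1+a)^{-1/2}\ge1-a/2$ completes the proof. ∎

Thus either the Krylov subspace of the residual gives progress, or that of the random vectors does.

**Theorem 3.4.** *Let $(A,B)\in\mathcal P$, and use Gaussian replacement at iteration $s$. Then*
$$\mathbb E\,F_{s+k}^*F_{s+k}\preceq(1-c\gamma)\,F_s^*F_s,\qquad c=\max\Bigl\{\frac1{17},\ 1-5\Bigl(\frac{pk}n\Bigr)^{1/3}\Bigr\}.\tag{3.3}$$
*If the deflated method totally stagnates at iterations $s+1,\dots,s+k$, then (3.3) holds with $c=1$.*

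*Proof.* Fix $x\in\mathbb F^L$ and put $f=F_sx$. Since $F_{s+k}x=(I-P_{A\mathcal S_{s+k}})f$, we may assume that $\|f\|=1$. We must bound
$$\Delta=\mathbb E\|P_{A\mathcal S_{s+k}}f\|^2$$
from below. Put $C=A/\|A\|$, and define $\rho$ as in Lemma 3.3.

Because $f\in\mathbb K_{s+1}(A,B)$, inclusion (2.1) shows that $\mathcal S_{s+k}$ contains both $\mathbb K_k(C,f)$ and $\mathbb K_k(C,Z)$. The first of these spaces gives $\Delta\ge\rho^2$. This settles the case $\rho=1$. Otherwise,
$$\Delta\ge\frac{\tau^2}{1+\tau^2}.\tag{3.4}$$

For the second space, take $Y$ from Lemma 3.3 and $t_j=\kappa^{-j}$. Then $\sum_jt_j^2=\mu$ and $\sum_jt_j\le\sum_{j=1}^{2k}\kappa^{-j}\le2\kappa\mu$. Consequently,
$$\operatorname{Re}\sum_jt_jf^*C^jy_j\ge\mu\Bigl(1-\frac{\tau^2}{2\lambda}-2\kappa\sqrt\lambda\Bigr).$$
Choose $\lambda^{3/2}=\tau^2/(2\kappa)$, or let $\lambda\to0$ if $\tau=0$. With $a_+=\max\{a,0\}$, Lemma 3.2 gives
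$$\Delta\ge\gamma\Bigl(1-3\bigl(\kappa^2\tau^2/2\bigr)^{1/3}\Bigr)_+^2.\tag{3.5}$$

Let $\eta=pk/n\le1$. Since $\kappa^2\mu\le k$, we have $\gamma\le\kappa^2\gamma\le\min\{\eta,1/2\}$.

If $\tau^2\ge\gamma/16$, then (3.4) gives $\Delta\ge\gamma/17$. If $\tau^2<\gamma/16$, then $\kappa^2\tau^2/2\le1/64$, and (3.5) gives $\Delta\ge\gamma/16$. Thus $\Delta\ge\gamma/17$ in both cases.

Similarly, if $\tau^2\ge\gamma$, then (3.4) gives $\Delta\ge\gamma(1-\eta)$. If $\tau^2<\gamma$, then (3.5) gives $\Delta\ge\gamma\bigl(1-6(\eta/2)^{1/3}\bigr)$. Both bounds are at least $\gamma(1-5\eta^{1/3})$, which proves (3.3).

Finally, if $\widehat F_{s+k}=F_s$, then $f$ is orthogonal to $A\mathbb K_{s+k}(A,B)$, which contains $A\mathbb K_k(A,f)$. So $\tau=0$, and (3.5) gives $\Delta\ge\gamma$. ∎

### 3.2. Hiding a linear system from the random vectors

We now append to a given system a diagonal block on which the right-hand sides vanish. The deflated method never sees this block. The random vectors do, and each multiplication by $A$ amplifies their components in it by a factor of at least $\kappa$ relative to the rest. The difficulty is to prevent cancellation among these components when the block is barely large enough to hold them.

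Eigenvalues of high multiplicity are a known device in lower bounds for block Krylov methods [4, 7]. Here the multiplicity may be as small as $p$.

Let $N$ be the even number in $\{k,k+1\}$, and let $q\ge p$ be an integer. Define $\Omega\in\mathbb R^{N\times N}$ by $\Omega e_i=e_{i+1}$ for $i<N$ and $\Omega e_N=-e_1$. For a nonsingular $A_1\in\mathbb F^{n_1\times n_1}$ with $\|A_1\|\le1$, put
$$A=\begin{bmatrix}A_1&0\\0&\kappa U\end{bmatrix},\qquad U=\Omega\otimes I_q,\qquad n=n_1+Nq.\tag{3.6}$$
We also set
$$\varepsilon=\begin{cases}\dfrac{p\mu}{N(q-p)}&\text{if }q>p,\\[3mm] \dfrac{p\mu}{k}\Bigl(2+\log\dfrac{k^2}{\mu}\Bigr)&\text{if }q=p.\end{cases}\tag{3.7}$$
When complex vectors appear in the real case, orthogonality is understood in $\mathbb C^n$.

**Lemma 3.5.** *Let $Z\in\mathbb F^{n\times p}$ be Gaussian, with upper and lower blocks $Z_1$ and $Z_2$ conforming to (3.6). There is a matrix $T\in\mathbb C^{Nq\times n_1}$, depending on $Z$, such that the following hold.*

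1. *Almost surely, $\dim\mathbb K_k(U,Z_2)=pk$.*
2. *Almost surely, $\begin{bmatrix}f\\Tf\end{bmatrix}\perp A\mathbb K_k(A,Z)$ for all $f\in\mathbb F^{n_1}$.*
3. *For every fixed unit vector $f$, $\ \mathbb E\min\{1,\|Tf\|^2\}\le\varepsilon$.*

*Proof.* The eigenvalues of $\Omega$ are the $N$ roots of $\omega^N=-1$. Sums over $\omega$ run over these roots, and
$$\sum_\omega\omega^d=0\qquad\text{for }0<|d|<N.\tag{3.8}$$
Let $u_\omega$ be corresponding orthonormal eigenvectors, and put $Z_\omega=(u_\omega^*\otimes I_q)Z_2\in\mathbb C^{q\times p}$.

Each $Z_\omega$ is a complex Gaussian matrix. This is clear for $\mathbb F=\mathbb C$. For $\mathbb F=\mathbb R$, note that $\omega$ is not real because $N$ is even. Hence $\bar u_\omega\perp u_\omega$, that is, $u_\omega^Tu_\omega=0$, and the entries of $Z_\omega$ are circularly symmetric. They are independent because they involve disjoint entries of $Z_2$. We will not need independence between different $Z_\omega$. Almost surely, all $Z_\omega$ have rank $p$.

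Suppose that $\sum_{i=0}^{k-1}U^iZ_2a_i=0$. Multiplying by $u_\omega^*\otimes I_q$ gives $Z_\omega\sum_i\omega^ia_i=0$. The vector polynomial $\sum_iz^ia_i$ has degree less than $N$ and vanishes at $N$ points, so it is zero. This proves the first assertion.

Define
$$M_\omega=\sum_{i=1}^k\Bigl(\frac\omega\kappa\Bigr)^i(A_1^*)^i,\qquad Tf=-\frac1N\sum_\omega u_\omega\otimes\Bigl(Z_\omega(Z_\omega^*Z_\omega)^{-1}Z_1^*M_\omega f\Bigr).$$
For $1\le i\le k$, identity (3.8) gives
$$\kappa^iZ_2^*(U^*)^iTf=-\frac{\kappa^i}N\sum_\omega\omega^{-i}Z_1^*M_\omega f=-Z_1^*(A_1^*)^if .$$
This is the second assertion.

For the third, let $\xi_\omega=\operatorname{tr}(Z_\omega^*Z_\omega)^{-1}$. Averaging over $Z_1$, which is independent of $Z_2$, we obtain
$$\mathbb E\bigl[\|Tf\|^2\mid Z_2\bigr]=\frac1{N^2}\sum_\omega\xi_\omega\|M_\omega f\|^2 .\tag{3.9}$$
By (3.8) and $\|A_1\|\le1$,
$$\sum_\omega\|M_\omega f\|^2=N\sum_{i=1}^k\kappa^{-2i}\|(A_1^*)^if\|^2\le N\mu.\tag{3.10}$$

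Each diagonal entry of $(Z_\omega^*Z_\omega)^{-1}$ is the reciprocal of the squared distance from one column of $Z_\omega$ to the span of the others. That squared distance has density $t^{q-p}e^{-t}/(q-p)!$ on $(0,\infty)$. If $q>p$, it follows that $\mathbb E\xi_\omega=p/(q-p)$. Then (3.9) and (3.10) give $\mathbb E\|Tf\|^2\le\varepsilon$.

If $q=p$, put $a=\mu/N^2\le1$. Let $\mathcal E$ be the event that all $pN$ squared distances are at least $a$. Its complement has probability at most $pNa$, and
$$\mathbb E[\xi_\omega\mathbf 1_{\mathcal E}]\le p\int_a^\infty\frac{e^{-t}}t\,dt\le p\Bigl(1+\log\frac1a\Bigr).$$
Using (3.9) and (3.10) on $\mathcal E$, we find
$$\mathbb E\min\{1,\|Tf\|^2\}\le pNa+\frac{p\mu}N\Bigl(1+\log\frac1a\Bigr)=\frac{p\mu}N\Bigl(2+\log\frac{N^2}\mu\Bigr).$$
The last expression decreases in $N$ for $N^2\ge\mu$. Since $N\ge k$ and $k^2\ge\mu$, it is at most $\varepsilon$. ∎

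**Theorem 3.6.** *Let $A$ be as in (3.6), and let $B=\begin{bmatrix}B_1\\0\end{bmatrix}$, where*
$$\dim\mathbb K_j(A_1,B_1)=jL-p\,(j-s)_+,\qquad 1\le j\le s+k.\tag{3.11}$$
*With Gaussian replacement, equality holds almost surely in (2.1) for $1\le i\le k$, and*
$$(1-\varepsilon)\,\widehat F_j^*\widehat F_j\ \preceq\ \mathbb E\,F_j^*F_j\ \preceq\ \widehat F_j^*\widehat F_j,\qquad j\le s+k.$$

*Proof.* The space $\mathbb K_{s+i}(A,B)$ lies in the first summand and has dimension $(s+i)L-pi$. By Lemma 3.5, the projection of $\mathbb K_i(A,Z)$ onto the second summand has dimension $pi$. The sum of the two spaces therefore has dimension $(s+i)L$, which gives equality in (2.1).

It remains to prove the lower bound for $j>s$. Fix $x$ with $\|\widehat F_jx\|=1$, and write
$$\widehat F_jx=\begin{bmatrix}f\\0\end{bmatrix},\qquad v=\begin{bmatrix}f\\Tf\end{bmatrix}.$$
The vector $f$ does not depend on $Z$. The vector $v$ is orthogonal to $A\mathbb K_j(A,B)$ by the definition of $\widehat F_j$, and to $A\mathbb K_{j-s}(A,Z)$ by Lemma 3.5. Thus $v\perp A\mathcal S_j$.

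Since $F_jx-\widehat F_jx\in A\mathcal S_j$, we get $v^*F_jx=v^*\widehat F_jx=1$. Hence
$$\|F_jx\|^2\ge\frac1{1+\|Tf\|^2}\ge1-\min\{1,\|Tf\|^2\}.$$
Taking expectations finishes the proof. ∎

### 3.3. The worst case for an arbitrary replacement rule

We apply Theorem 3.6 to a stagnating system. Let $\Pi_r$ denote the cyclic shift of order $r$, put $m=s+k+1$, and take
$$A_1=\begin{bmatrix}\Pi_s\otimes I_p&&\\&\Pi_m\otimes I_\ell&\\&&I\end{bmatrix},\qquad B_1=\begin{bmatrix}e_1\otimes I_p&0\\0&e_1\otimes I_\ell\\0&0\end{bmatrix}.\tag{3.12}$$
The last identity block, which may be empty, only adjusts the order.

With this choice, the matrix (3.6) is real and normal, and its condition number is $\kappa$. We have $\dim\mathbb K_j(A_1,B_1)=p\min\{j,s\}+\ell j$ for $j\le m$, so (3.11) holds and $(A,B)\in\mathcal P$. The first $p$ systems are solved at iteration $s$. The deflated method makes no progress on the other $\ell$ systems before iteration $m$, so $\widehat F_{s+k}=F_s$.

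**Theorem 3.7.** *Let $(s+k+1)L\le n$, and let $c$ be as in (3.3). Then*
$$\frac{c\,p\mu}{n+(p+1)k}\ \le\ \Gamma\ \le\ \frac{p\mu}k\Bigl(2+\log\frac{k^2}\mu\Bigr).\tag{3.13}$$
*If $(s+k+1)(L+1)<n$, then also*
$$\Gamma\le\frac{p\mu}{n-(s+k+1)(L+1)}.\tag{3.14}$$
*In particular, uniformly in all the parameters,*
$$\Gamma=(1+o(1))\,\frac pn\sum_{j=1}^k\kappa^{-2j}\qquad\text{as }\ \frac{L(s+k)}n\to0.\tag{3.15}$$
*The same bounds hold for the worst-case expected gain of Gaussian replacement.*

*The upper bounds remain valid if $\mathcal P$ is restricted to normal matrices, to problems with $\widehat F_{s+k}=F_s$, or to both. Under the restriction $\widehat F_{s+k}=F_s$, one may take $c=1$.*

*Proof.* The lower bounds follow by taking traces in Theorem 3.4.

For the upper bounds we use (3.6) and (3.12), first with Gaussian replacement. The two shift blocks in (3.12) have total order $n_0=ps+\ell m$, and
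$$n_0+p(k+1)=Lm .$$
For (3.13), take $q=p$. This is possible because $n_0+pN\le Lm\le n$. For (3.14), take $q=\lfloor(n-n_0)/N\rfloor$. Then
$$N(q-p)>n-n_0-(p+1)N\ge n-(L+1)m>0 .$$
In each case Theorem 3.6 gives $\mathbb Eg\le\varepsilon$, and $\varepsilon$ is at most the asserted bound.

Now fix an arbitrary rule. We use the standard device of averaging over a random change of basis; compare [7, 15]. Put $\mathcal K=\mathbb K_{s+1}(A,B)$. Let $Q$ be Haar distributed on the group of unitary matrices over $\mathbb F$ that fix $\mathcal K$ pointwise, independently of the random numbers of the rule.

We have $QB=B$, and $QAQ^*$ agrees with $A$ on $\mathbb K_s(A,B)$. The problem $(QAQ^*,B)$ therefore belongs to $\mathcal P$, satisfies both restrictions in the statement, and produces the same data as $(A,B)$ through iteration $s$.

It follows that the block $\widetilde Z$ returned by the rule is independent of $Q$. Hence $\mathcal R(Q^*\widetilde Z)$ is uniformly distributed among the $p$-dimensional subspaces of $\mathcal K^\perp$. The same is true of $\mathcal R((I-P_{\mathcal K})Z)$ for Gaussian $Z$, and the right-hand side of (2.1) depends on $Z$ only through this subspace. Thus
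$$\mathcal T=\mathbb K_{s+k}(A,B)+\mathbb K_k(A,Q^*\widetilde Z)$$
has the same distribution as the search space $\mathcal S_{s+k}$ for $(A,B)$ under Gaussian replacement.

In particular, $\dim\mathcal T=(s+k)L$ almost surely. By (2.1), the search space of the given rule on $(QAQ^*,B)$ is then $Q\mathcal T$, and its residual is $Q(I-P_{A\mathcal T})B$. Its expected gain, averaged over $Q$, is therefore at most $\varepsilon$. So some fixed $Q$ gives expected gain at most $\varepsilon$.

Finally, if $L(s+k)/n\to0$, then $c\to1$, and both $n+(p+1)k$ and $n-(s+k+1)(L+1)$ are $n(1+o(1))$. This proves (3.15). ∎

When $n=mL$, the search space at iteration $m$ is all of $\mathbb F^n$. Theorem 3.7 locates, up to a logarithm, the condition number at which near-stagnation can last until then.

**Corollary 3.8.** *Fix $L$, $p$ and $s$. Let $n=mL\to\infty$ and $k=m-s-1$, and allow $\kappa$ to depend on $n$.*

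1. *If $\kappa>1$ is fixed, then $\Gamma=O(\log n/n)$.*
2. *If $(\kappa-1)\,n/\log n\to\infty$, then $\Gamma\to0$.*
3. *If $\kappa=1+O(1/n)$, then the expected gain of Gaussian replacement is bounded below by a positive constant, uniformly over $\mathcal P$.*

*For Gaussian replacement, the bounds in the first two statements hold on the explicit problem (3.6), (3.12) with $q=p$.*

*Proof.* The function $t\mapsto t(2+\log(k^2/t))$ increases on $(0,k^2]$. Hence the upper bound in (3.13) is at most
$$\frac{2p\max\{1,\mu\}(1+\log k)}k .$$
The first two statements follow from $\mu\le1/(\kappa^2-1)$. In the third, $\kappa^{2k}$ is bounded and $\mu\ge k\kappa^{-2k}$, so $\gamma/17$ is bounded away from zero. ∎

The effect is not confined to stagnation. For fixed $L$, $s$ and $\kappa>1$, every admissible convergence behavior in the sense of [12] can survive the replacement, with expected relative error $O(\log n/n)$ at each iteration.

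**Corollary 3.9.** *Let $m=s+k+1$, and let $G_0\succeq G_1\succeq\dots\succeq G_{m-1}\succ0$ be Hermitian matrices in $\mathbb F^{\ell\times\ell}$. There is a problem in $\mathcal P$ of order $n=mL$, with $A$ normal, that has the following property. Under Gaussian replacement, the block $R_j$ formed by the last $\ell$ columns of $F_j$ satisfies*
$$R_j^*R_j\preceq G_j\qquad\text{and}\qquad\mathbb E\,R_j^*R_j\succeq(1-\varepsilon)G_j,\qquad 0\le j<m,$$
*where $\varepsilon$ is given by (3.7) with $q=p$.*

*Proof.* We use the block form of the construction in [8, 9]; see also [12]. Put $G_m=0$. Let $B_0\in\mathbb F^{m\ell\times\ell}$ have the blocks $(G_{j-1}-G_j)^{1/2}$, $j=1,\dots,m$. Let $\mathcal W_j$ be the span of the first $j\ell$ coordinate vectors, and put $\mathcal V_j=\mathcal R(B_0)+\mathcal W_{j-1}$.

The last block of $B_0$ is nonsingular, so $\dim\mathcal V_j=j\ell$ for $1\le j\le m$. Both families of spaces are nested. Hence some unitary $A_0$ satisfies $A_0\mathcal V_j=\mathcal W_j$ for all $j$.

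By induction, $\mathbb K_j(A_0,B_0)=\mathcal V_j$. The $j$th block GMRES residual for $(A_0,B_0)$ is therefore $(I-P_{\mathcal W_j})B_0$, whose Gram matrix is $G_j$. Replace $(\Pi_m\otimes I_\ell,\ e_1\otimes I_\ell)$ in (3.12) by $(A_0,B_0)$, and apply Theorem 3.6 with $q=p$. ∎

**Remark 3.10.** The saturation is caused by applying powers of $A$ to the same random vectors. Suppose instead that $r$ products with $A$ are spent on $r$ independent Gaussian vectors. Apply Lemma 3.2 with $k=1$, with $r$ in place of $p$, and with $C=A/\|A\|$ and $y_1=C^*f/\|C^*f\|$. It gives an expected gain of at least
$$\frac r{\kappa^2(n+r+1)} .$$
For fixed $\kappa$ and $r$ proportional to $n$, this is bounded away from zero. So Corollary 3.8 cannot be extended to the general algorithms considered in [7].

### 3.4. Block FOM and the principal angles

We return to the problem (3.6), (3.12). For $s<j\le s+k$, let $\theta_{j,1},\dots,\theta_{j,\ell}$ be the principal angles between $\mathcal R(F_{j-1})$ and $A\mathcal S_j$. These are the counterparts, after a breakdown, of the angles studied in [13]. The proof below shows that $F_{j-1}$ has rank $\ell$ almost surely.

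**Theorem 3.11.** *Apply Gaussian replacement to the problem (3.6), (3.12), and let $0<t\le1$. With probability at least $1-\ell\varepsilon/t$,*
$$\sum_{j=s+1}^{s+k}\sum_{i=1}^{\ell}\cos^2\theta_{j,i}\le t\qquad\text{and}\qquad\sum_{j\in J}\frac1{\|F_j^{(F)}x\|^2}\le t$$
*for all unit vectors $x\in\mathbb F^L$ whose first $p$ entries vanish. Here $J$ is the set of iterations in $\{s+1,\dots,s+k\}$ at which block FOM is defined.*

*Proof.* Let $B'$ consist of the last $\ell$ columns of $B_1$, which are orthonormal, and put $D=TB'$. Lemma 3.5 gives $\mathbb E\min\{1,\|D\|_F^2\}\le\ell\varepsilon$. By Markov's inequality, $\|D\|_F^2\le t$ with probability at least $1-\ell\varepsilon/t$. We work on this event.

For $j\ge s$, the first $p$ columns of $F_j$ vanish. Let $R_j$ contain the others, and put $G_j=R_j^*R_j$, so that $G_s=I$. As in the proof of Theorem 3.6, the columns of
$$E=\begin{bmatrix}B'\\D\end{bmatrix}$$
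are orthogonal to $A\mathcal S_{s+k}$, and $E^*R_{s+k}=I$. Consequently,
$$G_{s+k}\succeq R_{s+k}^*P_{\mathcal R(E)}R_{s+k}=(E^*E)^{-1}=(I+D^*D)^{-1}.\tag{3.16}$$
In particular, $G_j$ is nonsingular for $s\le j\le s+k$.

Since $R_j=(I-P_{A\mathcal S_j})R_{j-1}$, we have $\det G_j=\det G_{j-1}\prod_i\sin^2\theta_{j,i}$. Using $\cos^2\theta\le-\log\sin^2\theta$ and (3.16), we get
$$\sum_{j,i}\cos^2\theta_{j,i}\le-\log\det G_{s+k}\le\log\det(I+D^*D)\le t .$$

For the second sum we use a one-sided form of the peak–plateau relation [6]. Put $r_j=F_jx$, and for $j\in J$ put $\tilde r_j=F_j^{(F)}x$. Then $r_{j-1}\in\mathcal S_j$, so $\tilde r_j\perp r_{j-1}$. Both vectors lie in the affine space $Bx+A\mathcal S_j$, whose shortest element is $r_j\ne0$.

The line through them has squared distance $(\|\tilde r_j\|^{-2}+\|r_{j-1}\|^{-2})^{-1}$ from the origin. Hence
$$\|\tilde r_j\|^{-2}\le\|r_j\|^{-2}-\|r_{j-1}\|^{-2}.$$
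The right-hand side is also nonnegative for $j\notin J$. Summing over $j$ and using (3.16) gives
$$\sum_{j\in J}\|\tilde r_j\|^{-2}\le\|r_{s+k}\|^{-2}-1\le\|D\|^2\le t.\qquad∎$$

## 4. Examples

The numbers in this section are evaluations of the proved bounds, not simulation results. In all examples $L=2$ and $p=1$.

### 4.1. The shift matrix

The experiment in [13, Section 4.2] uses $A=\Pi_{30}$ and $B=[e_1,e_{25}]$. Since $A^6e_{25}=e_1$, the breakdown occurs at $s=6$ in our numbering. The deflated residual then equals $[0,e_{25}]$ through iteration 23.

With Gaussian replacement, Theorem 3.4 applies with $c=1$ and gives
$$\mathbb E\|F_{6+k}\|_F^2\le1-\frac k{30+2k},\qquad 1\le k\le9 .$$
The expected squared residual at iteration 14 is therefore at most $19/23$. On this problem the random vector does remove a fixed fraction of the residual before termination.

### 4.2. A moderate number of iterations

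Let $n=10^6$, $s=1$ and $k=1000$, and consider problems on which the deflated method totally stagnates after the breakdown. Theorem 3.7 gives the following enclosures of the best guaranteed gain.

| $\kappa$ | lower bound | upper bound |
|---|---|---|
| $1$ | $9.98\times10^{-4}$ | $1.004\times10^{-3}$ |
| $2$ | $3.32\times10^{-7}$ | $3.35\times10^{-7}$ |

### 4.3. The last iteration before termination

Keep $n=10^6$ and $s=1$, and take $k=499\,998$, so that the search space has codimension two. If $A$ is unitary and the deflated method totally stagnates, Gaussian replacement has expected gain greater than $0.249$.

For the problem (3.6), (3.12) with $q=1$, the expected gain is below $2.5\times10^{-3}$ when $\kappa=1.01$, and below $2\times10^{-5}$ when $\kappa=2$.

For $\kappa=2$, apply Theorem 3.11 with $t=2\times10^{-3}$. With probability at least $0.99$, every block FOM iterate that exists during these $k$ iterations has relative residual greater than $22$ in its second column. On the same event, at more than half of these iterations block FOM is undefined or this relative residual is at least $10^4$.

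## 5. Conclusions

When $L(s+k)=o(n)$, the best guaranteed gain from replacing $p$ dependent Arnoldi vectors is asymptotic to $(p/n)\sum_{j=1}^k\kappa^{-2j}$, and Gaussian vectors attain it. In this range, no better guarantee of progress after a breakdown can be added to the theory of [13] on the basis of the order and the condition number alone. For any fixed $\kappa>1$, near-stagnation can continue until the last iteration, even for normal matrices.

Our upper and lower bounds are within an absolute constant factor when $(s+k+1)(L+1)\le n/2$. At the last iteration before termination, with $L$, $s$ and $\kappa>1$ fixed, they differ by a factor of order $\log n$. We do not know whether this logarithm is necessary. We have also not treated inexact breakdown or rounding errors.
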